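\documentclass[twocolumn,amsmath,amssymb,aps,secnumarabic,nofootinbib]{revtex4}
\usepackage{times,mathptmx,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\sr}{\mathrm{sr}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\im}{im}
\newcommand{\thm}[1]{Theorem~\ref{#1}}
\newcommand{\lem}[1]{Lemma~\ref{#1}}

\begin{document}
\title{The fidelity of hybrid quantum memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kuperberg compared hybrid quantum memories by the $p$-norms of their
shapes. When a memory $\cA$ does not fit in a memory $\cB$, his H\"older
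inequality bounds the worst-case fidelity of a blind code by the ratio of
these norms. We determine how far the inequality can be improved. For blind
codes the ratio can be raised to the power $\min(p,q)$, where $1/p+1/q=1$,
and the best $p$ then gives the exact rate of decay in the bulk limit. We
also find the exact rate for the entanglement fidelity of every memoryless
source. For visible codes with shared randomness, the original ratio gives
the exact rate. Without shared randomness there is a third rate, which we
compute.

Two further results are sharp for single copies. The trace of a quantum
operation on $\cA$ that factors through $\cB$ is at most $(1+\sqrt2)/2$ times
the dimension of their largest common subalgebra, and this constant is
optimal. And we find the exact fidelity of blindly storing a qudit in a
smaller qudit and a classical digit, given shared randomness. If the digit
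has at least four states, the answer is an infinite staircase.
\end{abstract}
\maketitle

\section{Introduction}
\label{s:intro}

A hybrid quantum memory holds a classical symbol together with a qudit whose
size may depend on the symbol. Its algebra of observables is a direct sum of
matrix algebras, which we call \emph{blocks}. We will compare two nonzero
memories
$$\cA = \bigoplus_k \cM_{a_k}, \qquad \cB = \bigoplus_j \cM_{b_j}.$$
The vector $\lambda(\cA)=(a_k)$ is the \emph{shape} of $\cA$, and we
abbreviate its $p$-norm as $\|\cA\|_p$. Throughout, $p,q\in[1,\infty]$ satisfy
$1/p+1/q=1$.

Kuperberg \cite{K} proved that $N$ copies of $\cA$ embed in $N(1+o(1))$
copies of $\cB$ if and only if $\|\cA\|_p\le\|\cB\|_p$ for all $p$. This
article is about what can be saved when $\cA$ does not fit. Suppose that we
encode $\cA$ in $\cB$ and decode it again. The code is \emph{blind} if the
encoder is a quantum operation. Let $f(\cA,\cB)$ be one minus the least error
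of a blind code in diamond distance. Let $f^\sr(\cA,\cB)$ be the same
quantity when the encoder and decoder share randomness. (Section~\ref{s:codes}
has the precise definitions.) The \emph{exponent} of $f$, or of any similar
quantity, is
$$\lim_{N\to\infty} -\frac1N \log f(\cA^{\otimes N},\cB^{\otimes N}).$$
Other rational coding rates reduce to this one by replacing $\cA$ and $\cB$
with tensor powers.

Kuperberg's converse rests on a H\"older inequality for fidelity
\cite[Thm.~4.1]{K}. Delsol, Fawzi, Gao, and Rahaman \cite[Thm.~A]{DFGR}
proved its worst-case form
\begin{equation}\label{e:old}
f^\sr(\cA,\cB)\le \frac{\|\cB\|_p}{\|\cA\|_p},
\end{equation}
which gives a strong converse for emulating one idempotent channel by
another. They also showed that with unlimited entanglement the optimum is
exactly $\min(1,\|\cB\|_2^2/\|\cA\|_2^2)$ \cite[Thm.~B]{DFGR}. To our knowledge
these are the best previous bounds. Our first result improves \eqref{e:old}
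to a bound with the optimal exponent. We write $x_+=\max(x,0)$.

\begin{theorem}\label{th:blind}
For all $\cA$, $\cB$, and $p$,
$$f(\cA,\cB)\le f^\sr(\cA,\cB)\le
 \biggl(\frac{\|\cB\|_p}{\|\cA\|_p}\biggr)^{\min(p,q)}.$$
Both $f$ and $f^\sr$ have exponent
$$\max_p\ \min(p,q)\biggl(\log\frac{\|\cA\|_p}{\|\cB\|_p}\biggr)_+.$$
\end{theorem}

The cases $p=1,2,\infty$ of the inequality follow from the earlier results,
but they do not determine the exponent. For example, let $\cA$ be a qubit and
a bit, with shape $(2,2)$, and let $\cB$ have shape $(2,1,1,1,1)$. Those three
cases give no obstruction. For $N$ copies, the best case of \eqref{e:old} is
about $0.889^N$. The true base is about $0.854$, and it comes from
$p\approx3.8$.

The exponent has a geometric meaning. Kuperberg's \emph{capacity region}
$C(\cB)$ consists of the non-negative pairs $(H,S)$, of classical and quantum
entropy, such that $H/p+S\le\log\|\cB\|_p$ for all $p$. A point $(H',S')$ can
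fall short of $(H,S)$ in total entropy and in quantum entropy, by the amounts
\begin{equation}\label{e:short}
(H+S-H'-S')_+, \qquad (S-S')_+.
\end{equation}
Let $\Delta_1(H,S)$ be the minimum of their sum over $(H',S')\in C(\cB)$, and
let $\Delta_\infty(H,S)$ be the minimum of the larger one. We will see that
the exponent in \thm{th:blind} is the maximum of $\Delta_1$ on $C(\cA)$, while
the exponent given by \eqref{e:old} is the maximum of $\Delta_\infty$.

The second distance is the exact answer to a different problem. A code is
\emph{visible} if the encoder is told the pure state to be stored, and may
prepare any state of $\cB$ in response. (The word is also used in \cite{K},
but the encoders there are quantum operations.) Let $v(\cA,\cB)$ be the best
worst-case fidelity of a visible code, and let $v^\sr(\cA,\cB)$ be the same
with shared randomness.

\begin{theorem}\label{th:visible}
For all $\cA$, $\cB$, and $p<\infty$,
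$$v(\cA,\cB)\le v^\sr(\cA,\cB)\le
 \Gamma(p+1)^{1/p}\,\frac{\|\cB\|_p}{\|\cA\|_p}.$$
The exponent of $v^\sr$ is
$$\max_p\biggl(\log\frac{\|\cA\|_p}{\|\cB\|_p}\biggr)_+.$$
The exponent of $v$ is the maximum of $\min(\Delta_0,\Delta_1)$ on $C(\cA)$,
where
$$\Delta_0(H,S)=\max\bigl(S,\ H+S-\log\|\cB\|_1\bigr).$$
\end{theorem}

The function $\Delta_0$ is the cost of storing only the classical symbol and
guessing the quantum state. Apart from such guessing, knowledge of the state
improves the exponent only when there is shared randomness. For example, the
best visible fidelity for $2N$ qubits in $N$ qubits is $2^{-N+o(N)}$ with
shared randomness and $4^{-N+o(N)}$ without it.

Our remaining results concern single copies. The simplest form of
Kuperberg's inequality is
$$T(\cA,\cB)\le\|\cA\|_q\,\|\cB\|_p,$$
where $T(\cA,\cB)$ is the largest trace of a quantum operation on $\cA$ that
factors through $\cB$. One way to make this trace large is to store a
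subalgebra perfectly and give up on the rest. Let $D(\cA,\cB)$ be the largest
dimension of a $*$-algebra that embeds, not necessarily unitally, in both
$\cA$ and $\cB$. General codes beat this method by less than 21 percent.

\begin{theorem}\label{th:common}
For all $\cA$ and $\cB$,
$$D(\cA,\cB)\le T(\cA,\cB)\le\frac{1+\sqrt2}{2}\,D(\cA,\cB).$$
Neither constant can be improved.
\end{theorem}

Finally we solve one case exactly. Let $\cA=\cM_a$ and
$\cB=\cM_b\otimes\C^m$ with $b\le a$. Kuperberg observed that the fidelity of
the uniform state is at most $b/a$, and that the bound is attained when
$m=a/b$. The general answer depends on the set $\Sigma_m$ of numbers $\theta$
such that $\theta I$ is a sum of $m$ orthogonal projections on some nonzero
Hilbert space. Kruglyak, Rabanovich, and Samoilenko \cite{KRS} determined
this set. It is $\{0,1,2\}$ for $m=2$ and $\{0,1,\frac32,2,3\}$ for $m=3$. For
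$m\ge4$, the sequence
$$\theta_0=0,\qquad \theta_{i+1}=\frac{m}{m-\theta_i}$$
increases to $\theta_\infty=\frac12(m-\sqrt{m^2-4m})$, and
$$\Sigma_m=\{\theta_i\}_{i\ge0}\cup[\theta_\infty,m-\theta_\infty]
 \cup\{m-\theta_i\}_{i\ge0}.$$
Let $g_m$ be the continuous function on $[0,m]$ that equals $\sqrt\theta$ on
$\Sigma_m$ and is linear across each gap of $\Sigma_m$.

\begin{theorem}\label{th:stair}
If $m\ge2$ and $1\le b\le a$, then
$$f^\sr(\cM_a,\cM_b\otimes\C^m)=\frac1m\,g_m\Bigl(\frac{mb}{a}\Bigr)^2.$$
This is also the best entanglement fidelity of the uniform state, with or
without shared randomness. It equals $b/a$ if and only if $mb/a\in\Sigma_m$.
\end{theorem}

Thus a qutrit can be kept in a qubit and a bit with fidelity $(3+2\sqrt2)/9$
and no more. When $m=5$, the ratios $b/a\le\frac12$ for which Kuperberg's
bound is attained are
$$\frac15,\ \frac14,\ \frac4{15},\ \frac3{11},\ \frac{11}{40},\ \ldots,$$
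together with all ratios beyond their limit $(5-\sqrt5)/10$.

Along the way we determine $f$ and $f^\sr$ within a factor of 12 for every
pair of memories (\thm{th:lp}). We also give a H\"older inequality for an
arbitrary source state that has the optimal exponent (\thm{th:holder}).

\section{Codes}
\label{s:codes}

As in \cite{K}, operations act on observables. A blind code is a pair of
subunital, completely positive maps, a decoding $\cY:\cA\to\cB$ and an
encoding $\cX:\cB\to\cA$. We set $\cE=\cX\circ\cY$, and we write $\cE\ge\cF$
when $\cE-\cF$ is completely positive. Any code can be made unital by adding
completely positive terms to $\cX$ and $\cY$.

A code has Kraus operators
$$X_{kj\ell}:\C^{a_k}\to\C^{b_j},\qquad Y_{kj\ell}:\C^{b_j}\to\C^{a_k},$$
so that
\begin{align*}
\cX(B)_k&=\sum_{j,\ell}X_{kj\ell}^*B_jX_{kj\ell},\\
\cY(A)_j&=\sum_{k,\ell}Y_{kj\ell}^*A_kY_{kj\ell}.
\end{align*}
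The operators $E_{kj}=\sum_\ell X_{kj\ell}^*X_{kj\ell}$ and
$G_{kj}=\sum_\ell Y_{kj\ell}^*Y_{kj\ell}$ satisfy
\begin{equation}\label{e:sub}
\sum_jE_{kj}\le I\in\cM_{a_k},\qquad \sum_kG_{kj}\le I\in\cM_{b_j}.
\end{equation}

A state $\rho$ on $\cA$ consists of a probability $r_k$ and a density matrix
$\rho_k$ for each block. Its \emph{entanglement fidelity} is
$$F(\rho,\cE)=\sum_{k,j,\ell,\ell'}
 r_k\,\bigl|\Tr(\rho_kY_{kj\ell'}X_{kj\ell})\bigr|^2.$$
This is the expression that Kuperberg bounds in the proof of his inequality.
It is the probability that $k$ and a purification of $\rho_k$ pass a test for
being unchanged. It is linear in $\cE$ and non-negative on completely
positive maps. Put
$$\tau_{kj}=\sum_{\ell,\ell'}\bigl|\Tr(Y_{kj\ell'}X_{kj\ell})\bigr|^2.$$
The uniform state on block $k$ has fidelity $a_k^{-2}\sum_j\tau_{kj}$, and the
trace of $\cE$ as a linear map is $\sum_{k,j}\tau_{kj}$.

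We define $f(\cA,\cB)$ as the maximum of
$$1-\tfrac12\|\cE-\id\|_{\mathrm{cb}}$$
over unital codes, and $f^\sr(\cA,\cB)$ as its maximum over convex
combinations of their maps $\cE$. (The completely bounded norm on observables
is the diamond norm on states.) The test just described shows that this
expression is at most $F(\rho,\cE)$ for every $\rho$. In the other direction,
if some code has $\cE\ge t\cdot\id$, then $f\ge t$.

Let $P_\psi\in\cA$ be the projection onto a unit vector $\psi$ in one of the
spaces $\C^{a_k}$. Given the decoding $\cY$, the best fidelity available to an
encoder who knows $\psi$ is the operator norm $\|\cY(P_\psi)\|$. So we define
$$v=\max_\cY\min_\psi\|\cY(P_\psi)\|,\quad
 v^\sr=\sup_\cY\min_\psi\Ex\|\cY(P_\psi)\|,$$
where $\cY$ is random in the second formula. A visible encoder can imitate a
blind one, so $v\ge f$.

Kuperberg's proof uses the estimate $\tau_{kj}\le(\Tr E_{kj})(\Tr G_{kj})$.
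Our bounds for blind codes start from the fact that both factors can be
capped at
$$s_{kj}=\min(a_k,b_j).$$

\begin{lemma}\label{l:cap}
Let $x_{kj}=\min(\Tr E_{kj},s_{kj})$ and $y_{kj}=\min(\Tr G_{kj},s_{kj})$.
Then $\tau_{kj}\le x_{kj}y_{kj}$, and
\begin{equation}\label{e:poly}
0\le x_{kj},y_{kj}\le s_{kj},\quad
\sum_jx_{kj}\le a_k,\quad \sum_ky_{kj}\le b_j.
\end{equation}
\end{lemma}

\begin{proof}
The inequalities \eqref{e:poly} follow from \eqref{e:sub}. Now fix $k$ and
$j$ and drop them from the notation. View $X_\ell$ and $Y_\ell^*$ as vectors
with the Hilbert-Schmidt inner product, and let
$$J=\sum_\ell|X_\ell\rangle\langle X_\ell|,\qquad
 J'=\sum_\ell|Y_\ell^*\rangle\langle Y_\ell^*|.$$
Then $\tau=\Tr JJ'$, $\Tr J=\Tr E$, and $\Tr J'=\Tr G$. If $c$ is a unit
vector, then $X=\sum c_\ell X_\ell$ satisfies $X^*X\le E\le I$ and has rank at
most $s$, so $\|X\|_2^2\le s$. Therefore $\|J\|\le s$, and hence $\|J\|\le x$.
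Likewise $\|J'\|\le y$. If $b\le a$, then $\Tr J'=y$ and
$\tau\le\|J\|\Tr J'\le xy$. If $a\le b$, then $\Tr J=x$ and
$\tau\le\|J'\|\Tr J\le xy$.
\end{proof}

\section{Packings}
\label{s:pack}

\subsection{Common subalgebras}

Recall from \cite{K} that a memory embeds in $\cA$ exactly when the parts of
its shape can be packed in bins of sizes $a_k$. In particular, if the
non-negative integers $n_{kj}$ satisfy $\sum_jn_{kj}\le a_k$ and
$\sum_kn_{kj}\le b_j$, then $\bigoplus\cM_{n_{kj}}$ embeds in both $\cA$ and
$\cB$.

\begin{proof}[Proof of \thm{th:common}]
Pack a common subalgebra in both memories. For each of its blocks, take a
partial isometry between the two copies as a Kraus operator of $\cX$, and its
adjoint as a Kraus operator of $\cY$. This shows that $T\ge D$. Equality holds
when $\cA=\cB$.

For the upper bound, think of a pair $e=(k,j)$ as an edge whose ends have
sizes $a_k$ and $b_j$. The conditions \eqref{e:poly} define one polytope for
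$x$ and one for $y$. Choose vertices $x$ and $y$ that maximize the bilinear
form $\sum x_ey_e$. By \lem{l:cap}, the maximum is at least $T$. Since $x$ is a
vertex, each $k$ meets at most one edge with $0<x_e<s_e$, and if it meets one,
then $\sum_jx_{kj}=a_k$. Thus $x$ is integral. The same holds for $y$ at each
$j$. With $n_e=\min(x_e,y_e)$, we obtain $D\ge\sum n_e^2$.

Call $e$ \emph{uneven} if $n_e>0$ and $x_e\ne y_e$. Every other edge has
$x_ey_e=n_e^2$. We will give each uneven edge a partner.

Suppose that $e=(k,j)$ has $0<x_e<y_e$; the other case is symmetric. We call
$k$ the \emph{pivot} of $e$. Since $x_e<s_e\le a_k$, the constraint at $k$ is
tight and there is another edge $e'=(k,j')$ with $x_{e'}>0$. This edge is the
\emph{partner} of $e$. It must have $x_{e'}=s_{e'}$, and $x_{e'}<a_k$, so
$$x_{e'}=b_{j'}<a_k.$$
Moving a little of $x$ from $e'$ to $e$ cannot increase the bilinear form.
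Therefore
\begin{equation}\label{e:partner}
y_e\le y_{e'}=n_{e'}\le b_{j'}<a_k.
\end{equation}

The pivot of $e$ is the strictly larger end of $e'$, and no two uneven edges
have the same pivot. So distinct uneven edges have distinct partners.
Moreover $e$ is not itself a partner. If it were the partner of an edge with
pivot $k$, we would have $x_e=s_e$, which is false. If it were the partner of
an edge with pivot $j$, we would have $y_e=a_k$, contrary to
\eqref{e:partner}.

Thus the pairs $\{e,e'\}$ are disjoint and no partner is uneven. For each
pair, \eqref{e:partner} gives
$$x_ey_e+x_{e'}y_{e'}\le n_en_{e'}+n_{e'}^2
 \le\frac{1+\sqrt2}2\,(n_e^2+n_{e'}^2),$$
where the constant is the top eigenvalue of the middle quadratic form.
Summing over all edges proves the upper bound.

To see that it is sharp, let $b<a<2b$, $\cA=\cM_a$, and
$\cB=\cM_b\otimes\C^a$. A common subalgebra has parts at most $b$ with sum at
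most $a$, so $D=b^2+(a-b)^2$. Let $V_j:\C^a\to\C^b$ be restriction to the
$j$th cyclic interval of $b$ coordinates. The code with $X_j=V_j/\sqrt b$ and
$Y_j=V_j^*$ has trace $ab$. As $a/b\to\sqrt2$, the ratio $ab/D$ converges to
$(1+\sqrt2)/2$.
\end{proof}

\subsection{Fractional packing}

A worst-case code cannot give up on any part of $\cA$. Instead, pieces of
$\cA$ must overlap in $\cB$, and the decoder must guess which piece it holds.
The next lemma is a weighted version of Kuperberg's greedy packing
\cite[Lemma~3.1]{K}. As there, $\lambda(\cB)_{\ge x}$ is the sum of the parts
$b_j\ge x$.

\begin{lemma}\label{l:soft}
Suppose that finitely many positive integers $d_u$ and weights
$0<\pi_u\le1$ satisfy
$$\sum_{u:\,d_u\ge x}\pi_ud_u\le\lambda(\cB)_{\ge x}$$
for all $x\ge1$. Then there are projections $Q_u$ of rank $d_u$, each within
one block of $\cB$, such that $\sum\pi_uQ_u\le3I$.
\end{lemma}

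\begin{proof}
We choose diagonal projections in order of non-increasing $d_u$, and we call
the diagonal entries of the partial sum \emph{loads}. When we reach $u$, the
total load is less than $\lambda(\cB)_{\ge d_u}$. So some block of size at
least $d_u$ has average load less than 1. Put $Q_u$ on its $d_u$ least loaded
coordinates. This rule keeps any two loads in a block within 1 of each other.
The loads in the chosen block are therefore less than 2 before the step and
less than 3 after it.
\end{proof}

Define
$$L(\cA,\cB)=\max_w\ \min_k\ \frac1{a_k^2}\sum_jw_{kj}s_{kj},$$
where $w\ge0$ ranges over matrices with $\sum_jw_{kj}\le a_k$ and
$\sum_kw_{kj}\le b_j$. This is the value of a linear program in the two shapes.

\begin{theorem}\label{th:lp}
For all $\cA$ and $\cB$,
$$\frac{L}{12}\le f\le f^\sr\le L.$$
In fact there is a code with $\cE\ge(L/12)\,\id$.
\end{theorem}

\begin{proof}
Given a code, let $w_{kj}=x_{kj}y_{kj}/s_{kj}$ in the notation of \lem{l:cap}.
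This matrix is feasible because $w_{kj}\le\min(x_{kj},y_{kj})$. The uniform
state on block $k$ has fidelity at most $a_k^{-2}\sum_jw_{kj}s_{kj}$. Averaging
$w$ over the shared randomness shows that $f^\sr\le L$.

For the lower bound, we cut an optimal $w$ into equal slices, much as in the
rounding method of Shmoys and Tardos \cite{ST}. Fix $k$, and write $a=a_k$ and
$\delta=La/2$. Starting from 0, lay intervals of lengths $w_{kj}$ end to end,
in order of non-increasing $s_{kj}$, each open on the left and closed on the
right. Let $\phi$ equal $s_{kj}$ on the $j$th interval and 0 after the last
one. Then $\phi$ is non-increasing, it is at most $a$, it vanishes beyond $a$,
and its integral is at least $2\delta a$. Hence
$$\delta\sum_{i\ge1}\phi(i\delta)\ge\int_\delta^\infty\phi\ge\delta a.$$
So we can write $a=\sum d_i$ with integers $0\le d_i\le\phi(i\delta)$. Discard
the zero terms, which leaves at most $a/\delta$ of them, and let
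$\pi_i=\min(1,\delta/d_i)$. Then
\begin{equation}\label{e:harm}
\sum_i\frac1{\pi_i}\le\sum_i\Bigl(1+\frac{d_i}\delta\Bigr)
 \le\frac{2a}\delta=\frac4L,
\end{equation}
and for $x\ge1$,
$$\sum_{i:\,d_i\ge x}\pi_id_i\le\delta\cdot\#\{i:\phi(i\delta)\ge x\}
 \le\sum_{j:\,b_j\ge x}w_{kj}.$$

Summing the last inequality over $k$, we see that \lem{l:soft} applies to the
pieces $u=(k,i)$. Split the identity of each block of $\cA$ into projections
$P_u$ of ranks $d_u$, and let $V_u$ be a partial isometry from $P_u$ to $Q_u$.
Give $\cX$ the Kraus operators $V_u$, and give $\cY$ the Kraus operators
$\sqrt{\pi_u/3}\,V_u^*$. Then $\cE$ dominates the map
$$A\mapsto\frac13\sum_u\pi_uP_uAP_u.$$
In each block, $A=\sum_{i,i'}P_iAP_{i'}$. By \eqref{e:harm} and the
Cauchy-Schwarz inequality, the diagonal matrix with entries $\pi_i$ is at
least $L/4$ times the all-ones matrix. Therefore $\cE\ge(L/12)\,\id$.
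\end{proof}

\section{Exponents}
\label{s:exp}

\subsection{H\"older inequalities}

Let $0\le\gamma\le\min(p,q)$, and put $\alpha=\gamma/p$ and $\beta=\gamma/q$.
Then $\gamma=\alpha+\beta$, and $(\alpha,\beta)$ ranges over the unit square.
Define
$$h_\cB(\alpha,\beta)=\gamma\log\|\cB\|_p.$$
For a state $\rho$ on $\cA$, define
$$W_\rho(\alpha,\beta)=
 \Bigl\|\bigl(r_k\|\rho_k\|_{2/(2-\gamma)}^2\bigr)_k\Bigr\|_{1/(1-\alpha)},$$
where the inner norm is a Schatten norm. Both functions are continuous on the
square. Up to normalization, $\log W_\rho$ is a two-parameter R\'enyi quantity
similar to those of Hayashi and Tan \cite{HT}.

\begin{theorem}\label{th:holder}
For every blind code of $\cA$ in $\cB$, every state $\rho$, and all
$0\le\alpha,\beta\le1$,
$$F(\rho,\cE)\le W_\rho(\alpha,\beta)\,\|\cB\|_p^\gamma.$$
If $F_N$ is the best entanglement fidelity of $\rho^{\otimes N}$ in
$\cB^{\otimes N}$, then $F_N^{1/N}$ converges to the minimum of the right side
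over the square.
\end{theorem}

Kuperberg's inequality follows from the diagonal $\gamma=1$ and the estimate
$\|\rho_k\|_2^2\le a_k\|\rho_k\|_\infty^2$. We prove the inequality here and
the convergence in Section~\ref{s:types}.

\begin{proof}[Proof of the inequality]
By continuity we may assume that $0<\alpha,\beta<1$. Fix $k$ and let
$u=2/(2-\gamma)$. Diagonalize $\sigma=\rho_k/\|\rho_k\|_u$, so that its
eigenvalues satisfy $\sum\sigma_i^u=1$. Define
\begin{gather*}
F_j=\sum_{\ell,\ell'}\bigl|\Tr(\sigma Y_{kj\ell'}X_{kj\ell})\bigr|^2,\\
z_j=\Tr(\sigma^uE_{kj}),\qquad t_j=\Tr G_{kj}.
\end{gather*}
By \eqref{e:sub}, $\sum z_j\le1$ and $t_j\le b_j$. We claim that
\begin{equation}\label{e:claim}
F_j\le z_j^{1-\alpha}\,t_j^\alpha\,b_j^\beta.
\end{equation}

Fix $j$ with $F_j>0$. Let $\xi_i$ be the vector with entries
$\langle i|Y_{\ell'}X_\ell|i\rangle$, so that $F_j=\|\sum\sigma_i\xi_i\|^2$.
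Let $c_i$ be the absolute value of the component of $\xi_i$ in the direction
of this sum, and let
$$\Phi(x)=\Bigl(\sum_i\sigma_i^xc_i\Bigr)^2,$$
with $0^0=1$. Then $F_j\le\Phi(1)$, and $\Phi$ is log-convex. We estimate it at
three points.

Put $e_i=\sum_\ell\|X_\ell|i\rangle\|^2$ and
$e'_i=\sum_\ell\|Y_\ell^*|i\rangle\|^2$. Then $\sum\sigma_i^ue_i=z_j$ and
$\sum e'_i=t_j$. We have $c_i^2\le e_i$ by \eqref{e:sub}, and
$c_i^2\le e_ie'_i$ by Cauchy-Schwarz. A further use of Cauchy-Schwarz gives
$$\Phi(u)\le z_j,\qquad \Phi(u/2)\le z_jt_j\le\min(t_j,z_jb_j).$$
There are phases $\omega_i$ with $\sum c_i\le\|\sum\omega_i\xi_i\|$. Multiply
each $Y_\ell$ on the left by the diagonal unitary with these entries. This
does not change $G_{kj}$, so \lem{l:cap} gives
$$\Phi(0)\le t_jb_j.$$
Now 1 is the average of the points $u$, $u/2$, $u/2$, $0$ with the weights
$$(1-\alpha)(1-\beta),\quad\alpha(1-\beta),\quad(1-\alpha)\beta,\quad
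 \alpha\beta.$$
Using the bounds $z_j$, $t_j$, $z_jb_j$, $t_jb_j$ in that order, we obtain
\eqref{e:claim}.

H\"older's inequality over $j$ now yields
$$F(\rho,\cE)\le\sum_kr_k\|\rho_k\|_u^2
 \Bigl(\sum_jb_j^{\beta/\alpha}\Tr G_{kj}\Bigr)^\alpha.$$
Since $\sum_k\Tr G_{kj}\le b_j$ and $1+\beta/\alpha=p$, H\"older's inequality
over $k$ bounds this by $W_\rho\cdot(\sum b_j^p)^\alpha$, as required.
\end{proof}

For $p<\infty$, take each $\rho_k$ uniform and $r_k=a_k^p/\|\cA\|_p^p$. Then
$\|\rho_k\|_{2/(2-\gamma)}^2=a_k^{-\gamma}$ and $W_\rho=\|\cA\|_p^{-\gamma}$.
Thus
\begin{equation}\label{e:worst}
f^\sr(\cA,\cB)\le\exp\bigl(h_\cB(\alpha,\beta)-h_\cA(\alpha,\beta)\bigr),
\end{equation}
and by continuity this holds on the whole square. The case
$\gamma=\min(p,q)$ is the inequality in \thm{th:blind}.

\subsection{Types}
\label{s:types}

We will use the Gibbs variational principle in the following form. If $z$ is
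a nonzero, non-negative vector and $0\le\theta\le1$, then
\begin{equation}\label{e:gibbs}
\min_\kappa\Bigl(\sum_i\kappa_i\log\frac{\kappa_i}{z_i}+\theta H_\kappa\Bigr)
 =-\log\|z\|_{1/(1-\theta)},
\end{equation}
where $\kappa$ is a probability vector with Shannon entropy $H_\kappa$.

If $\kappa$ is a distribution on the blocks of $\cB$, let
$S_\kappa=\sum\kappa_j\log b_j$. We call $(H_\kappa,S_\kappa)$ a \emph{flat
point} of $\cB$. By \eqref{e:gibbs} with $\theta=1/q$, the maximum of
$H_\kappa/p+S_\kappa$ is $\log\|\cB\|_p$. So flat points lie in $C(\cB)$, and
$h_\cB(\alpha,\beta)$ is the maximum of $\alpha(H+S)+\beta S$ both over $C(\cB)$
and over the flat points.

\begin{lemma}\label{l:dual}
For all $H$ and $S$,
$$\Delta_1(H,S)=\max_{0\le\alpha,\beta\le1}
 \bigl(\alpha(H+S)+\beta S-h_\cB(\alpha,\beta)\bigr).$$
The same formula with the extra condition $\alpha+\beta\le1$ gives
$\Delta_\infty$. The minima that define $\Delta_1$ and $\Delta_\infty$ are
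attained at flat points.
\end{lemma}

\begin{proof}
The sum of the two amounts in \eqref{e:short} is the maximum of
$$\alpha(H+S-H'-S')+\beta(S-S')$$
over the square, and the larger one is its maximum over the triangle. This
expression is linear in $(\alpha,\beta)$ and affine in $(H',S')$. At flat
points it is convex in $\kappa$. Apply the minimax theorem, once over $C(\cB)$
and once over $\kappa$.
\end{proof}

It follows that the maximum of $\Delta_1$ on $C(\cA)$ is the maximum of
$h_\cA-h_\cB$ on the square, which is the exponent claimed in \thm{th:blind}.
Likewise the maximum of $\Delta_\infty$ on $C(\cA)$ is the exponent claimed for
$v^\sr$.

We recall some facts from the method of types \cite{CK}. Blocks of
$\cB^{\otimes N}$ are indexed by words. The words with empirical distribution
$\kappa$ give a summand $\cM_b\otimes\C^m$, called a \emph{type summand}, with
$$b=e^{NS_\kappa},\qquad m=e^{NH_\kappa+o(N)}.$$
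The number of types is polynomial in $N$, and every distribution is within
$O(1/N)$ of a type. The same holds for $\cA^{\otimes N}$.

\begin{lemma}\label{l:rect}
Let $\cR=\cM_a\otimes\C^n$, with $n=e^{NH}$ and $a=e^{NS}$. Then, uniformly in
$a$ and $n$,
\begin{align*}
L(\cR,\cB^{\otimes N})&=e^{-N\Delta_1(H,S)+o(N)},\\
v^\sr(\cR,\cB^{\otimes N})&\ge e^{-N\Delta_\infty(H,S)-o(N)},\\
v(\cR,\cB^{\otimes N})&\ge\tfrac1{12}\,e^{-N\Delta_0(H,S)}.
\end{align*}
\end{lemma}

\begin{proof}
The upper bound on $L$ follows from $L\le12f$, inequality \eqref{e:worst}, and
\lem{l:dual}. For the lower bound, let $\cM_b\otimes\C^m$ be a type summand of
$\cB^{\otimes N}$. The constant matrix $w=\min(a/m,b/n)$ on this summand shows
that
$$L\ge\min\Bigl(1,\frac{mb}{na}\Bigr)\min\Bigl(1,\frac ba\Bigr).$$
Choose the type near a flat point that attains $\Delta_1$.

For the second line, let
$$t=\min\Bigl(1,\frac{mb}{na},\frac ba\Bigr),\quad d=\lceil ta\rceil,\quad
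 \pi=\frac{ta}d.$$
Then $d\le\min(a,b)$ and $n\pi d\le mb$. By \lem{l:soft}, there are $n$
projections $Q_k$ of rank $d$ with $\sum\pi Q_k\le3I$. Let $V_k$ be a partial
isometry from a uniformly random $d$-dimensional subspace of $\C^a$ to $Q_k$,
and give $\cY$ the Kraus operators $\sqrt{\pi/3}\,V_k^*$. For $\psi$ in block
$k$,
$$\Ex\|\cY(P_\psi)\|=\frac\pi3\,\Ex\|V_k\psi\|^2=\frac t3.$$
This time choose the type near a flat point that attains $\Delta_\infty$.

For the third line, note that
$L(\C^n,\cB^{\otimes N})=\min(1,\|\cB\|_1^N/n)$. Store the classical symbol by
\thm{th:lp}, and let the decoder prepare the uniform state on $\cM_a$. The
latter costs a factor of $a$.
\end{proof}

\begin{proof}[Proof of \thm{th:blind}]
By \eqref{e:worst}, it remains only to attain the exponent. Suppose that
$\cA^{\otimes N}$ has $K$ type summands. Take an optimal $w$ for each one and
divide it by $K$. Together these form a feasible matrix for $\cA^{\otimes N}$.
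\lem{l:rect} then gives
$$L(\cA^{\otimes N},\cB^{\otimes N})\ge
 \exp\Bigl(-N\max_{C(\cA)}\Delta_1-o(N)\Bigr),$$
and \thm{th:lp} gives the same bound for $f$.
\end{proof}

\begin{proof}[Proof of convergence in \thm{th:holder}]
Let $\rho_{ki}$ be the eigenvalues of $\rho_k$. Let $\mu$ be a distribution on
the pairs $(k,i)$ with $r_k\rho_{ki}>0$, and let $\mu_k$ be its marginal. Let
$H$ be the entropy of $k$ and $S$ the conditional entropy of $i$ given $k$, and
put
$$D_c=\sum_k\mu_k\log\frac{\mu_k}{r_k},\quad
 D_q=\sum_{k,i}\mu_{ki}\log\frac{\mu_{ki}}{\mu_k\rho_{ki}}.$$
Approximate $\mu$ by a type, and let $P\in\cA^{\otimes N}$ project onto the
product eigenvectors of that type. Then
$P\cA^{\otimes N}P\cong\cM_a\otimes\C^n$ with $n=e^{NH+o(N)}$ and
$a=e^{NS+o(N)}$. The $n$ blocks that meet $P$ have total probability
$e^{-ND_c+o(N)}$. In each of them, $P$ has conditional probability
$e^{-ND_q+o(N)}$.

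By \thm{th:lp} and \lem{l:rect}, there is a code that dominates
$A\mapsto tPAP$ with $t=e^{-N\Delta_1(H,S)+o(N)}$. Hence
$$-\frac1N\log F_N\le D_c+2D_q+\Delta_1(H,S)+o(1).$$
By \lem{l:dual}, the main term on the right is the maximum over the square of
$$(D_c+\alpha H)+(2D_q+\gamma S)-h_\cB(\alpha,\beta).$$
This is concave in $(\alpha,\beta)$. It is convex in $\mu$, because it differs
from $-(1-\alpha)H-(2-\gamma)S$ by an affine function. So its minimum over
$\mu$ may be taken before the maximum. Apply \eqref{e:gibbs} within each block
with $\theta=\gamma/2$, and then to the marginal with $\theta=\alpha$. The
minimum is $-\log W_\rho-h_\cB$. This gives the lower bound on $F_N$. The
upper bound holds because $W_\rho$ and $\|\cB\|_p$ are multiplicative.
\end{proof}

\subsection{Visible coding}

Visible converses for a purely quantum memory go back to Barnum, Fuchs, Jozsa,
and Schumacher \cite{BFJS}, and Hayashi \cite{Hayashi} studied their
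exponents. For a fixed ensemble of product states, Hayden, Jozsa, and Winter
\cite{HJW} showed that a visible encoder can trade qubits for bits. Our codes
must handle every pure state of $\cA^{\otimes N}$, so we can test them on
random vectors.

Without shared randomness, the test vector can also be chosen to avoid the
largest Kraus operators of the decoder. The next lemma says that either this
is possible, or those operators yield a good blind code. Let $I_k$ be the
identity of block $k$ of $\cA$.

\begin{lemma}\label{l:avoid}
If a decoding satisfies $\|\cY(I_k)\|\le\eta$ for all $k$, then
$$\min_\psi\|\cY(P_\psi)\|\le
 4\Lambda\max\Bigl(2L(\cA,\cB),\ \frac{\eta}{\min_ka_k}\Bigr),$$
where $\Lambda=\log(6\|\cA\|_\infty\|\cB\|_1)$.
\end{lemma}

We need a standard bound for Gaussian matrices \cite[Thm.~1.5]{Tropp}. Let $Z$
be a sum of fixed complex $d\times d'$ matrices with independent, real,
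standard Gaussian coefficients. If $\|\Ex ZZ^*\|$ and $\|\Ex Z^*Z\|$ are at most
$\nu$, then $\|Z\|\ge x$ with probability at most $(d+d')e^{-x^2/2\nu}$. By
integration,
\begin{equation}\label{e:tropp}
\Ex\|Z\|^2\le2\nu\bigl(1+\log(d+d')\bigr).
\end{equation}
Complex Gaussian coefficients are covered by separating their real and
imaginary parts.

\begin{proof}
For each $k$ and $j$, choose the Kraus operators $Y_{kj\ell}$ to be nonzero and
orthogonal in the Hilbert-Schmidt inner product. There are at most $a_kb_j$ of
them. Each has rank at most $s_{kj}$, which we call its \emph{size}, and
$\|Y_{kj\ell}\|_2^2\le s_{kj}$. Let $t>L$, and call $Y_{kj\ell}$ \emph{heavy} if
$\|Y_{kj\ell}\|_2^2>2ta_k$.

Suppose that for every $k$ the heavy operators have total size at least
$a_k/2$. Since each size is at most $a_k$, we can select some of them with
total size in $[a_k/2,a_k]$. Let $w_{kj}$ be $2ta_k$ times the number selected
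for the pair $(k,j)$. Then $\sum_jw_{kj}\le a_k$, and $\sum_kw_{kj}\le b_j$ by
\eqref{e:sub}. But $\sum_jw_{kj}s_{kj}\ge ta_k^2$ for all $k$, which
contradicts $t>L$.

So for some $k$ there is a subspace of $\C^{a_k}$, of dimension at least
$a_k/2$, that is orthogonal to the images of all heavy operators. Let $g$ be a
standard complex Gaussian vector in this subspace. Let $Z_j$ be the matrix
with columns $Y_{kj\ell}^*g$, and let $Z=\bigoplus_jZ_j$. Then
$\cY(gg^*)=ZZ^*$, so $\Ex ZZ^*\le\cY(I_k)\le\eta I$. The heavy columns vanish,
so for every unit vector $c$,
$$\Ex\|Z_jc\|^2\le\Bigl\|\sum_{\ell\text{ not heavy}}c_\ell
 Y_{kj\ell}^*\Bigr\|_2^2\le2ta_k.$$
The matrix $Z$ has $\|\cB\|_1$ rows and at most $a_k\|\cB\|_1$ columns. By
\eqref{e:tropp},
$$\frac{a_k}2\min_\psi\|\cY(P_\psi)\|\le\Ex\|Z\|^2
 \le2\Lambda\max(2ta_k,\eta).$$
Divide by $a_k/2$ and let $t$ decrease to $L$.
\end{proof}

\begin{proof}[Proof of \thm{th:visible}]
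If $\psi$ is a uniformly random unit vector in $\C^a$ and $p\ge1$, then
$$\Ex|\psi_1|^{2p}=\frac{\Gamma(p+1)\Gamma(a)}{\Gamma(a+p)}
 \le\frac{\Gamma(p+1)}{a^p}.$$
For $\psi$ in block $k$, the function $\Tr\cY(P_\psi)_j$ is a positive
semidefinite quadratic form in $\psi$ with trace $\Tr G_{kj}$. Diagonalize it
and apply Minkowski's inequality. Since
$\|\cY(P_\psi)\|^p\le\sum_j(\Tr\cY(P_\psi)_j)^p$, we get
$$a_k^p\,\Ex_\psi\|\cY(P_\psi)\|^p\le\Gamma(p+1)\sum_j(\Tr G_{kj})^p.$$
The sum of the right side over $k$ is at most $\Gamma(p+1)\|\cB\|_p^p$.
Averaging over $\cY$ and using Jensen's inequality proves the stated bound on
$v^\sr$. For fixed $p$ the constant does not affect the exponent, and the
ratio of norms is continuous at $p=\infty$. This proves the converse for the
exponent of $v^\sr$.

To construct codes, take a decoding for each type summand of
$\cA^{\otimes N}$, extend it by zero, and average these maps. This loses only
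a polynomial factor. \lem{l:rect} then gives the claimed exponent for $v^\sr$.
Together with $v\ge f\ge L/12$, it also attains the claimed exponent for $v$.

It remains to prove the converse for $v$. By \lem{l:dual} with $\cA$ in place
of $\cB$, each point of $C(\cA)$ is dominated in both $H+S$ and $S$ by a flat
point. The function $\min(\Delta_0,\Delta_1)$ is continuous and non-decreasing
in these two coordinates. So its maximum is attained at a flat point $(H,S)$.
Let $\cM_a\otimes\C^n$ be a type summand of $\cA^{\otimes N}$ that approximates
this point.

Every decoding has $\sum_k\Tr\cY(I_k)\le\|\cB\|_1^N$. Thus at least half of the
$n$ blocks satisfy
$$\|\cY(I_k)\|\le\eta=\min\bigl(1,2\|\cB\|_1^N/n\bigr).$$
Apply \lem{l:avoid} to the sum of these blocks. Here $\Lambda=O(N)$ and
$\eta/a=e^{-N\Delta_0(H,S)+o(N)}$, while $L=e^{-N\Delta_1(H,S)+o(N)}$ by
\lem{l:rect}. This is the required bound.
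\end{proof}

\section{Staircases}
\label{s:stair}

In this section $\cA=\cM_a$ and $\cB=\cM_b\otimes\C^m$, with $b\le a$ and
$m\ge2$. Conjugating a unital code by a random generalized Pauli operator
produces a Pauli channel in which the identity has weight $(\Tr\cE)/a^2$.
Therefore
\begin{equation}\label{e:twirl}
f^\sr(\cA,\cB)=T(\cA,\cB)/a^2,
\end{equation}
which is also the best entanglement fidelity of the uniform state.

We first express $T$ in terms of sums of projections. The proof uses a
consequence of the solution of Horn's problem \cite{Klyachko,Fulton}: as
$A_1,\ldots,A_m$ range over Hermitian $a\times a$ matrices, the tuples formed
by the ordered spectra of $A_1,\ldots,A_m$ and of $\sum A_j$ make up a convex
set.

\begin{lemma}\label{l:proj}
We have
$$T(\cA,\cB)=\frac1m\max\bigl(\Tr\sqrt\Omega\bigr)^2,$$
where $\Omega=P_1+\cdots+P_m$ ranges over sums of $m$ projections of rank $b$ on
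$\C^a$.
\end{lemma}

\begin{proof}
Given $\Omega$, write $P_j=V_j^*V_j$ with $V_j:\C^a\to\C^b$. Let
$X_j=V_j\Omega^{-1/2}$ and $Y_j=V_j^*$, where inverses are taken on supports.
This code has trace
$$\sum_j\bigl(\Tr P_j\Omega^{-1/2}\bigr)^2\ge\frac1m\bigl(\Tr\sqrt\Omega\bigr)^2.$$

Conversely, take any code and fix $j$. Write $X_{j\ell}=X'_\ell\sqrt{E_j}$ with
$\sum X_\ell'^*X'_\ell\le I$. Expand $\sqrt{E_j}=\sum_r\delta_r\Pi_r$, where
$\delta_r\ge0$ and $\Pi_r$ projects onto the top $r$ eigenvectors. By
\lem{l:cap}, applied to a block of size $r$, the vector with entries
$\Tr(Y_{j\ell'}X'_\ell\Pi_r)$ has length at most $\min(r,b)$. With $P_j=\Pi_b$,
the triangle inequality gives
$$\sqrt{\tau_j}\le\sum_r\delta_r\min(r,b)=\Tr\bigl(P_j\sqrt{E_j}\bigr).$$
So for some non-negative unit vector $c$,
$$\sqrt{\Tr\cE}\le\sum_jc_j\Tr\bigl(P_j\sqrt{E_j}\bigr)
 \le\Tr\Bigl(\sum_jc_j^2P_j\Bigr)^{1/2}.$$
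The last step holds because the block column $(\sqrt{E_j})$ is a contraction,
and the right side is the trace norm of the block row $(c_jP_j)$.

The spectrum of $\sum c_j^2P_j$ can be realized with any permutation of the
weights $c_j^2$. By convexity, it can also be realized with their average, in
which every weight is $1/m$.
\end{proof}

Next we construct optimal projections. Say that $m$ projections form a
\emph{frame with constant $\theta$} if their sum is $\theta I$. Casazza,
Fickus, Mixon, Wang, and Zhou \cite{CFMWZ} proved that $\C^a$ has a frame of
$m$ projections of rank $b\ge1$ whenever
\begin{equation}\label{e:tff}
2b\le a,\qquad m\ge\lceil a/b\rceil+2.
\end{equation}

We also borrow two operations from \cite{KRS,CFMWZ}. The first replaces each
$P_j$ by $I-P_j$, and $\theta$ by $m-\theta$. The second is the \emph{Naimark
complement}, defined when $\theta>1$. The map
$\psi\mapsto(P_j\psi/\sqrt\theta)_j$ is an isometry into $\bigoplus_j\im P_j$.
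Let $Q$ project onto the orthogonal complement of its image, and let $R_j$
project onto the $j$th summand. Then $R_jQR_j=(1-1/\theta)R_j$. It follows
that the operators
$$P'_j=\frac\theta{\theta-1}\,QR_jQ$$
form a frame on $\im Q$ with constant $\theta/(\theta-1)$ and with the same
ranks as before. Thus $\theta\mapsto m-\theta$ is an order-reversing involution
of $\Sigma_m$, and $\theta\mapsto\theta/(\theta-1)$ is one of
$\Sigma_m\cap(1,m]$.

\begin{lemma}\label{l:exist}
If $a\ge1$ and $0\le b\le a$, there are $m$ projections of rank $b$ on $\C^a$
that commute with their sum $\Omega$, such that the spectrum of $\Omega$ is
either one point or two consecutive points of $\Sigma_m$.
\end{lemma}

\begin{proof}
We use induction on $a+b$. If $mb\le a$, take mutually orthogonal projections.
If $2b>a$, apply $P_j\mapsto I-P_j$ to a solution for $(a,a-b)$. If $2b\le a$
and $mb\ge2a$, then $m\ge a/b+2$, so \eqref{e:tff} provides a frame.

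In the remaining case $a'=mb-a$ satisfies $0<a'<a$. Suppose that $a'<b$. The
vertices of a regular simplex give a rank-one frame in $\C^{m-1}$ with
constant $m/(m-1)$. An orthonormal basis gives one in $\C^m$ with constant 1.
These constants are consecutive in $\Sigma_m$. The direct sum of $a'$ copies
of the first frame and $b-a'$ copies of the second has dimension $mb-a'=a$, as
required.

Finally suppose that $a'\ge b$, and take a solution for $(a',b)$. Its mean
eigenvalue $mb/a'$ exceeds 2, and $2\in\Sigma_m$, so its eigenvalues are at
least 2. Each eigenspace carries a frame. Replace each of these frames by its
Naimark complement. The ranks are unchanged, the total dimension becomes
$mb-a'=a$, and consecutive constants remain consecutive.
\end{proof}

\begin{proof}[Proof of \thm{th:stair}]
By \eqref{e:twirl} and \lem{l:proj}, we must show that the maximum of
$\Tr\sqrt\Omega$ is $a\,g_m(mb/a)$. The projections in \lem{l:exist} attain
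this value, because $\Tr\Omega=mb$ and $g_m$ is linear between consecutive
points of $\Sigma_m$.

The upper bound uses a variational argument familiar from the study of frame
potentials \cite{CF}. Let $\epsilon>0$, and choose projections of rank $b$ that
maximize $\Tr\sqrt{\Omega+\epsilon}$. Conjugating one $P_j$ by $e^{itA}$ and
differentiating gives
$$\Tr\bigl((\Omega+\epsilon)^{-1/2}[A,P_j]\bigr)=0$$
for all Hermitian $A$. Thus every $P_j$ commutes with $\Omega$, and so every
eigenvalue of $\Omega$ lies in $\Sigma_m$. Since $g_m$ is concave,
$$\Tr\sqrt{\Omega+\epsilon}\le\Tr g_m(\Omega)+a\sqrt\epsilon
 \le a\,g_m(mb/a)+a\sqrt\epsilon.$$
Now let $\epsilon\to0$. The last assertion of the theorem holds because
$g_m(\theta)<\sqrt\theta$ in every gap.
\end{proof}

\section{Discussion}

Theorems~\ref{th:blind} and \ref{th:visible} show that the capacity region
controls the loss of fidelity as well as bulk embedding. A blind code pays for
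missing total entropy and for missing quantum entropy separately. A visible
code with shared randomness pays only for the larger of the two. In particular
the blind exponent is between one and two times the exponent given by
\eqref{e:old}. Two classical memories give the lower extreme, and two purely
quantum memories give the upper one.

Exact strong converse exponents are known for some related tasks, including
the interconversion of classical channels \cite{OYB} and quantum state merging
\cite{BCRT}. The feature of the present problem is that classical and quantum
storage are both limited, and that the shape of $\cB$ sets the trade-off
between them.

Some constant is necessary in the inequality of \thm{th:visible}. A visible
encoder can store a qubit almost perfectly in a large classical memory,
although the ratio of $\infty$-norms is $1/2$. We do not know whether
$\Gamma(p+1)^{1/p}$ is the best constant, and we have not tried to optimize
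the 12 in \thm{th:lp}.

Shared randomness is not needed in \thm{th:stair} when $\theta=mb/a$ lies in
$\Sigma_m$. The code there has $\cE(A)=\theta^{-1}\sum P_jAP_j$, and
$\cE\ge(b/a)\,\id$ by Cauchy-Schwarz. We have not determined $f$ in the gaps.
Nor do we know the exact fidelity when the source also has a classical digit.
For arbitrary shapes an efficient formula is unlikely, since deciding whether
$f=1$ is the NP-hard embedding problem of \cite{K}. But the case of
$\cM_a\otimes\C^n$ in $\cM_b\otimes\C^m$ has only four parameters, and it may
have a staircase of its own.

\begin{thebibliography}{99}

\bibitem{BFJS} H. Barnum, C. A. Fuchs, R. Jozsa, and B. Schumacher,
\emph{General fidelity limit for quantum channels}, Phys. Rev. A \textbf{54}
(1996), 4707--4711.

\bibitem{BCRT} M. Berta, H.-C. Cheng, R. Rubboli, and M. Tomamichel,
\emph{Strong converse exponent of quantum state merging}, arXiv:2608.27202.

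\bibitem{CF} P. G. Casazza and M. Fickus, \emph{Minimizing fusion frame
potential}, Acta Appl. Math. \textbf{107} (2009), 7--24.

\bibitem{CFMWZ} P. G. Casazza, M. Fickus, D. G. Mixon, Y. Wang, and Z. Zhou,
\emph{Constructing tight fusion frames}, Appl. Comput. Harmon. Anal.
\textbf{30} (2011), 175--187.

\bibitem{CK} I. Csisz\'ar and J. K\"orner, \emph{Information theory: coding
theorems for discrete memoryless systems}, 2nd ed., Cambridge University
Press, 2011.

\bibitem{DFGR} I. Delsol, O. Fawzi, L. Gao, and M. Rahaman, \emph{Emulation
capacity between idempotent channels}, arXiv:2511.16299.

\bibitem{Fulton} W. Fulton, \emph{Eigenvalues, invariant factors, highest
weights, and Schubert calculus}, Bull. Amer. Math. Soc. \textbf{37} (2000),
209--249.

\bibitem{Hayashi} M. Hayashi, \emph{Exponents of quantum fixed-length
pure-state source coding}, Phys. Rev. A \textbf{66} (2002), 032321.

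\bibitem{HT} M. Hayashi and V. Y. F. Tan, \emph{Equivocations, exponents, and
second-order coding rates under various R\'enyi information measures}, IEEE
Trans. Inform. Theory \textbf{63} (2017), 975--1005.

\bibitem{HJW} P. Hayden, R. Jozsa, and A. Winter, \emph{Trading quantum for
classical resources in quantum data compression}, J. Math. Phys. \textbf{43}
(2002), 4404--4444, arXiv:quant-ph/0204038.

\bibitem{Klyachko} A. A. Klyachko, \emph{Stable bundles, representation theory
and Hermitian operators}, Selecta Math. \textbf{4} (1998), 419--445.

\bibitem{KRS} S. A. Kruglyak, V. I. Rabanovich, and Yu. S. Samoilenko,
\emph{On sums of projections}, Funct. Anal. Appl. \textbf{36} (2002), 182--195.

\bibitem{K} G. Kuperberg, \emph{The capacity of hybrid quantum memory}, IEEE
Trans. Inform. Theory \textbf{49} (2003), 1465--1473, arXiv:quant-ph/0203105.

\bibitem{OYB} A. Oufkir, Y. Yao, and M. Berta, \emph{Strong converse exponent
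of channel interconversion}, arXiv:2509.15200.

\bibitem{ST} D. B. Shmoys and \'E. Tardos, \emph{An approximation algorithm for
the generalized assignment problem}, Math. Programming \textbf{62} (1993),
461--474.

\bibitem{Tropp} J. A. Tropp, \emph{User-friendly tail bounds for sums of random
matrices}, Found. Comput. Math. \textbf{12} (2012), 389--434.

\end{thebibliography}

\end{document}
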